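\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ub}{\overline{\upsilon}}
\newcommand{\gb}{\overline{g}}

\begin{document}

\title{A sharp criterion for barrier dividend control under Chapter 11 bankruptcy with log-convex L\'evy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which bankruptcy procedures preserve the optimality of barrier dividends under Chapter 11 regime switching. The surplus follows one spectrally negative L\'evy process while the firm is solvent and another during reorganization. Dividends are allowed only at or above a safety barrier, grace periods have an arbitrary law, and a Chapter 7 liquidation barrier may be present. The procedure acts through a single recovery function. If this function, continued linearly to the safety barrier, is convex, then a barrier strategy is optimal for every solvent-state process with a log-convex L\'evy tail. If it is not convex, we construct for every $N$ such a process, with positive safety loading, for which no band strategy with at most $N$ bands is optimal. Two classifications follow. Without liquidation, a grace law preserves barrier optimality for all log-convex tails and all reorganization dynamics exactly when its discounted survival function is convex. With liquidation and exponential grace periods, barrier optimality holds for all log-convex tails exactly when the reorganization process is a Brownian motion minus a subordinator.
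\end{abstract}

\noindent\textbf{AMS}: 60G51, 91B05, 91G05, 93E20

\section{Introduction}

A basic question in De Finetti's dividend problem is whether one barrier is enough. In the Cram\'er--Lundberg model the optimal control is in general a band strategy \citep{Ger69}. An example with two bands was found by \cite{AM05}, and further examples were computed by \cite{AG23}. For spectrally negative L\'evy processes, the work of \cite{APP07}, \cite{Loe08} and \cite{KRS10} led to the theorem of \cite{LR10}: a barrier is optimal if the tail of the L\'evy measure is log-convex. That paper also treats affine penalties at ruin. General penalties are studied by \cite{APP15}, who give an optimality test for each pair of a process and a penalty. Barrier strategies under delayed ruin are studied by \cite{CP14} for fixed delays, by \cite{Ren19} for exponential delays, and by \cite{MR24} and \cite{AWZ26} for level-dependent bankruptcy rates.

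A second line of research models the U.S. bankruptcy code; see \cite{BCS07}, \cite{LTWZ14}, \cite{LLTZ20} and \cite{ZCLW22}. In the version considered here, a firm whose surplus drops below $0$ is reorganized under Chapter 11, and its risk process changes from $X$ to $\wt X$. It must reach a safety barrier $c>0$ within a grace period $G$. It is liquidated under Chapter 7 if it first falls below a level $a<0$. \cite{WYZ24} introduced dividend control into this model, with $G$ exponential and $a=-\infty$. They proved that a barrier is optimal when the L\'evy tail of $X$ is log-convex, under a side condition for processes of bounded variation. The jumps of $\wt X$ need no shape assumption in their theorem. They left the case $a>-\infty$ open, and fixed deadlines are outside their setting.

We find the exact extent to which this theorem can be generalized in $(a,c,G,\wt X)$. Let $g(y)$ be the discounted probability that a reorganization started at $y\le0$ succeeds. Extend $g$ to a function $\gb$ on $\mathbb R$ by the straight line through $(0,g(0))$ and $(c,1)$. If $\gb$ is convex, a barrier is optimal for every $X$ with a log-convex tail (Theorem \ref{thm:pos}). Our main result is a converse. If $\gb$ is not convex, however slightly, then for every $N$ there is a Cram\'er--Lundberg process $X$ with a log-convex tail and positive safety loading for which $N$ bands are not enough (Theorem \ref{thm:neg}). Over the log-convex class, therefore, either one band always suffices or no fixed number does.

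The criterion does not involve $X$, and it can be evaluated. When $a=-\infty$, it holds for all $\wt X$ exactly when $\e^{-qt}\mathbb P(G>t)$ is convex, where $q$ is the discount rate. This admits every grace law with a non-increasing density and excludes every fixed deadline. When $a>-\infty$ and $G$ is exponential, it holds exactly when $\wt X$ is a Brownian motion minus a subordinator. This decides when the theorem of \cite{WYZ24} extends to the three-barrier model.

The examples are perturbations of a process with exponential claims and zero mean. A small drop in the hazard rate of the claims at size $z$ adds to the second derivative of the value function, to first order, a smoothed copy of $\gb{}'$ shifted by $z$. If $\gb{}'$ is not monotone, finitely many such copies can be arranged to force any number of bands.

Section \ref{sec:2} sets up the model and computes the value of a barrier strategy. Section \ref{sec:3} treats the convex case, and Section \ref{sec:4} contains the construction. Section \ref{sec:5} classifies grace laws and reorganization dynamics. Section \ref{sec:6} shows that under a fixed deadline barriers can fail even for a mixture of two exponential claim laws.

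\section{The Dividend Problem under a General Bankruptcy Procedure}\label{sec:2}

\subsection{Problem formulation}

Fix $q>0$, $c>0$ and $a\in[-\infty,0)$. Let $X$ and $\wt X$ be independent spectrally negative L\'evy processes without monotone paths, and let $(\mathcal F_t)$ be their augmented filtration. Grace periods are independent copies of a $[0,\infty]$-valued random variable $G$, independent of $(X,\wt X)$.

\begin{definition}
Put $\T_0=0$ and $U(0)=x\ge0$. From time $\T_{2n}$ the firm is \emph{solvent}, and $U$ has the increments of $X-D$ until the first passage time $\T_{2n+1}$ below $0$. From time $\T_{2n+1}$ it is \emph{insolvent}, and $U$ has the increments of $\wt X$ until the first passage time $\T_{2n+2}$ above $c$. The firm survives an insolvent period if the period is strictly shorter than its grace period and $U$ does not go below $a$. Otherwise it goes bankrupt during that period, at a time denoted by $T_D$.

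A dividend strategy $D$ is \emph{admissible} if it is adapted, non-decreasing and left-continuous, $D(0)=0$, and $\dd D$ is carried by the solvent times $t$ with $U(t+)\ge c$. Its expected present value (PV) is
\[
V_D(x):=\E_x\int_{[0,T_D)}\e^{-qt}\,\dd D(t).
\]
It is \emph{optimal} if it maximizes $V_D(x)$ for every $x\ge 0$.
\end{definition}

A firm that starts insolvent has no decision to make before it reaches $c$, so that case needs no separate treatment.

Let $\tau_z^{+}$ and $\tau_z^-$ be the first passage times of $X$ strictly above and below $z$. A tilde marks objects associated with $\wt X$. Put $f(t):=\e^{-qt}\mathbb P(G>t)$ and $f(\infty):=0$. The \emph{recovery function} and its linear continuation are
\begin{equation}\label{g}
g(y):=\E_y\big[f(\wt\tau_c^+);\,\wt\tau_c^+<\wt\tau_a^-\big],\quad y\le c,
\qquad
\gb(y):=\begin{cases}g(y),&y\le0,\\ g(0)+sy,&y\ge0,\end{cases}
\end{equation}
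where $s:=(1-g(0))/c$. We have
\begin{equation}\label{gprop}
g\text{ is non-decreasing},\qquad g(-\infty)=0,\qquad g(0-)=g(0)<1.
\end{equation}
To see this, write $g(y)=\E_0[f(\wt\tau^+_{c-y});\wt\tau^+_{c-y}<\wt\tau^-_{a-y}]$. Both the integrand and the event increase with $y$, and $g(y)\le\E_0[\exp(-q\wt\tau^+_{c-y})]$. As $y\uparrow0$, the integrand converges because $f$ and $z\mapsto\wt\tau_z^+$ are right-continuous. The probability of the event converges by the exit identities for $\wt X$.

Let $\Pi_n$ be the conditional probability, given $(X,\wt X)$, of surviving the first $n$ insolvent periods. By the strong Markov property,
\begin{equation}\label{cycle}
\begin{gathered}
V_D(x)=\sum_{n\ge0}\E_x\Big[\Pi_n\int_{[\T_{2n},\T_{2n+1})}\e^{-qt}\dd D(t)\Big],\\
\E_x\big[\Pi_{n+1}\e^{-q\T_{2n+2}}\big]=\E_x\big[\Pi_n\e^{-q\T_{2n+1}}g(U(\T_{2n+1}))\big].
\end{gathered}
\end{equation}
The dividends of one solvent period are bounded by the running supremum of the uncontrolled surplus. Since $g(0)<1$, it follows that $V_D$ is finite and locally bounded.

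The \emph{barrier strategy} at $d\ge c$ reflects $U$ at $d$ in every solvent period. A \emph{Cram\'er--Lundberg process} is a drift $p>0$ minus a compound Poisson subordinator. It has \emph{positive safety loading} if its mean is positive.

\begin{definition}\label{def:band}
For a Cram\'er--Lundberg process $X$, a \emph{band strategy with $n$ bands} is given by levels
\[
0=l_1<c\le d_1<l_2\le d_2<\dots<l_n\le d_n<l_{n+1}=\infty.
\]
While solvent, the firm pays nothing on $[l_j,d_j)$, pays out the premium at $d_j$, and from $(d_j,l_{j+1})$ pays a lump sum down to $d_j$. We write $\mathcal P:=\bigcup_j(d_j,l_{j+1})$. The case $n=1$ is a barrier strategy.
\end{definition}

Barrier and band strategies start afresh at each return to $c$. Their expected PVs thus satisfy
\begin{equation}\label{renew}
V_D(x)=\E_x\Big[\int_{[0,\T_1)}\e^{-qt}\dd D(t)+\e^{-q\T_1}g(U(\T_1))V_D(c)\Big].
\end{equation}

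\subsection{Preliminaries on scale functions}

Let $\upsilon$ be the L\'evy measure of $-X$ and $\ub(z):=\upsilon(z,\infty)$. We write the Laplace exponent of $X$ as
\begin{equation}\label{psi}
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\theta\int_0^\infty\big(\mathbf 1_{\{z\le1\}}-\e^{-\theta z}\big)\ub(z)\,\dd z .
\end{equation}
We say that $X$ has a \emph{log-convex tail} if $\log\ub$ is convex on $(0,\infty)$ or $\ub\equiv0$. Sums and mixtures of log-convex functions are log-convex.

Let $\Phi_q$ be the positive root of $\psi=q$. The scale function $W=W_q$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi_q$. We use the following facts from \citet[Chapter 8]{Kyp14}. The function $W$ grows exponentially. It is $C^1$ on $(0,\infty)$ if $\upsilon$ has no atoms. The process $\e^{-qt}W(X(t))$ stopped at $\tau_0^-$ is a martingale. If $X$ has unbounded variation, then $W(0)=0$ and $\tau_0^-=0$ $\mathbb P_0$-a.s.; otherwise $\tau_0^->0$ $\mathbb P_0$-a.s.

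Put $Z(x,\theta):=\e^{\theta x}\big(1-(\psi(\theta)-q)\int_0^x\e^{-\theta y}W(y)\dd y\big)$. For $0\le x\le d$ and $d\ge c$, define two measures on $(-\infty,0]$ by
\[
M_{x,d}(\dd y):=\E_x\big[\e^{-q\tau_0^-};X(\tau_0^-)\in\dd y,\ \tau_0^-<\tau_d^+\big],\qquad
\widehat M_{x,d}(\dd y):=\E_x\big[\e^{-q\T_1};U(\T_1)\in\dd y\big].
\]
The second one refers to the barrier strategy at $d$. For this strategy and $\theta\ge0$,
\begin{align}
\E_x\big[\e^{-q\tau_d^+};\tau_d^+<\tau_0^-\big]&=\frac{W(x)}{W(d)},&
\int\e^{\theta y}M_{x,d}(\dd y)&=Z(x,\theta)-\frac{W(x)}{W(d)}Z(d,\theta),\label{exit}\\
\E_x\int_{[0,\T_1)}\e^{-qt}\dd D(t)&=\frac{W(x)}{W'(d)},&
\int\e^{\theta y}\widehat M_{x,d}(\dd y)&=Z(x,\theta)-\frac{W(x)}{W'(d)}Z'(d,\theta).\label{refl}
\end{align}
See \citet[Section 2]{AIZ16} for \eqref{exit}. For \eqref{refl}, which we use only when $W\in C^1(0,\infty)$, see \citet[Proposition 1]{APP07} and \citet[Theorem 1]{AKP04}.

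\subsection{Expected PVs under a barrier strategy}

As in \cite{APP15}, we add a multiple of $W$ to a Gerber--Shiu function:
\[
\ell(x):=H(x)+\frac{1-H(c)}{W(c)}W(x),\qquad H(x):=\E_x\big[\e^{-q\tau_0^-}g(X(\tau_0^-))\big].
\]
For exponential $G$ and $a=-\infty$, this is a multiple of the function $\ell_c^{(q,\lambda)}$ of \cite{WYZ24}. In general $\ell\ge0$, $\ell(c)=1$, $\ell=g$ on $(-\infty,0)$, and $\ell$ grows exponentially. If $X$ has unbounded variation, then also $\ell(0)=g(0)$. The process $\e^{-qt}\ell(X(t))$ stopped at $\tau_0^-$ is a martingale, so
\begin{equation}\label{harm}
\ell(x)=\frac{W(x)}{W(d)}\ell(d)+M_{x,d}(g),\qquad 0\le x\le d,\quad d\ge c.
\end{equation}
The total weight on the right is at most $1$, and $g\le 1$. Taking first $x=c$ and then a general $x$, we get
\begin{equation}\label{mono}
\ell(d)\ge1\quad\text{and}\quad \ell(x)\le\ell(d)\qquad\text{for }d\ge c,\ x\le d.
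\end{equation}

\begin{proposition}\label{prop:bar}
Suppose that $\upsilon$ has no atoms and $g$ is continuous on $(-\infty,0]$. Then $\ell$ is continuous on $[0,\infty)$, and it is $C^1$ with $\ell'>0$ on $[c,\infty)$. The barrier strategy at $d\ge c$ has expected PV
\begin{equation}\label{Vd}
V_d(x)=\frac{\ell(x\wedge d)}{\ell'(d)}+(x-d)^+ .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{exit}, $M_{x,d}$ is weakly continuous in $x$. Hence \eqref{harm} gives the continuity of $\ell$.

For $c\le z<z'$, the measure $(M_{c,z'}-M_{c,z})/(z'-z)$ is non-negative. Let $z,z'\to d$. By \eqref{exit} and \eqref{refl}, its Laplace transform converges for every $\theta\ge0$ to that of $W(c)W'(d)W(d)^{-2}\widehat M_{d,d}$. So the measures converge weakly, and $z\mapsto M_{c,z}(g)$ is $C^1$. Differentiating $\ell(z)=W(z)(1-M_{c,z}(g))/W(c)$ gives
\[
\ell'(d)=\frac{W'(d)}{W(d)}\big(\ell(d)-\widehat M_{d,d}(g)\big),
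\]
which is positive by \eqref{mono}.

Comparing transforms also shows that $\widehat M_{x,d}=M_{x,d}+\widehat M_{d,d}W(x)/W(d)$. Therefore \eqref{harm} and \eqref{renew} read
\[
\ell(x)=\frac{W(x)}{W'(d)}\ell'(d)+\widehat M_{x,d}(g),\qquad
V_d(x)=\frac{W(x)}{W'(d)}+\widehat M_{x,d}(g)V_d(c),\qquad 0\le x\le d.
\]
Setting $x=c$ yields $V_d(c)=1/\ell'(d)$, and \eqref{Vd} follows.
\end{proof}

\section{Optimality of a Barrier in the Convex Case}\label{sec:3}

In this section $\gb$ is convex. In particular, $g$ is continuous on $(-\infty,0]$. We call $\ell$ \emph{concave-convex} if, for some $d\in[c,\infty]$, it is concave on $[c,d)$ and convex on $(d,\infty)$. The first two lemmas establish this shape. Case (i) below uses the ratio argument for log-convex renewal kernels that goes back to \cite{dBE53}.

\begin{lem}\label{lem:CL}
Suppose that $\gb$ is convex and that $X$ is a Cram\'er--Lundberg process whose tail is log-convex and $C^1$ on $[0,\infty)$. Then $\ell$ is concave-convex.
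\end{lem}

\begin{proof}
Conditioning on the first claim gives $p\ell'(x)=q\ell(x)+\int(\ell(x)-\ell(x-z))\upsilon(\dd z)$ for $x\ge0$. Let $v$ be the right derivative of $\ell$, let $m:=\ell(0)-g(0)$, and let $k:=(q+\ub)/p$. Then $k$ is log-convex, and Fubini's theorem gives
\begin{equation}\label{volt}
v(x)=\int_{(-\infty,x]}k(x-y)\,\ell(\dd y)=mk(x)+\int_{-\infty}^xk(x-y)v(y)\,\dd y,\qquad x\ge0 .
\end{equation}
So $v\in C^1[0,\infty)$. On $(-\infty,0)$, the function $v$ is non-decreasing, with $v(-\infty)=0$ and $v\le s$.

(i) \emph{The case $m\ge0$.} Let $b:=\inf\{x\ge0:v'(x)>0\}$, which is finite because $\ell$ grows exponentially. Then $v'\le0$ on $[0,b)$ and $v'(b)\ge0$. Differentiating \eqref{volt} and integrating by parts, we obtain for $x\ge b$
\begin{equation}\label{volt2}
v'(x)=k(x)B(x)+\int_b^xk(x-y)v'(y)\,\dd y,
\end{equation}
where
\[
B(x):=m\frac{k'(x)}{k(x)}+v(0)-v(0-)+\int_{(-\infty,0)}\frac{k(x-y)}{k(x)}v(\dd y)+\int_0^b\frac{k(x-y)}{k(x)}v'(y)\,\dd y .
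\]
By log-convexity, $k'/k$ is non-decreasing. Also, $k(x-y)/k(x)$ is non-decreasing in $x$ for $y<0$ and non-increasing in $x$ for $y>0$. Thus every term of $B$ is non-decreasing, and $B(x)\ge B(b)=v'(b)/k(b)\ge0$. Iterating \eqref{volt2} gives $v'\ge0$ on $[b,\infty)$.

(ii) \emph{The case $m<0$.} Put $\Delta_x(y):=\ell(y)-\ell(x)+v(x)(x-y)$. Since $\ub$ is convex, $-\ub{}'(z)=\varrho(z,\infty)$ for a non-negative measure $\varrho$, and $\int u\,\varrho(\dd u)=\ub(0)$. Differentiating \eqref{volt} gives
\begin{equation}\label{tang}
pv'(x)=qv(x)+\int_0^\infty \Delta_x(x-u)\,\varrho(\dd u).
\end{equation}
The function $\ell(y)-sy$ is at least $g(0)$ for $y<0$, is smaller than $g(0)$ at $0$, and equals $g(0)$ at $c$. So its minimum over $(-\infty,c]$ is attained at some $x_0\in[0,c)$. It follows that $v(x_0)\ge s>0$ and $\Delta_{x_0}\ge0$ on $(-\infty,x_0]$. By \eqref{tang}, $v'(x_0)>0$.

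Suppose that $v'$ has a first zero $x_1>x_0$. Since $\partial_x\Delta_x(y)=v'(x)(x-y)$ and $\Delta_y(y)=0$, we get $\Delta_{x_1}\ge0$ on $(-\infty,x_1]$. Then \eqref{tang} gives $pv'(x_1)\ge qv(x_1)>0$, a contradiction. Hence $\ell$ is convex on $[c,\infty)$.
\end{proof}

\begin{lem}\label{lem:shape}
Suppose that $\gb$ is convex and $X$ has a log-convex tail. Then $\ell'$ has a largest minimizer $d^*$ on $[c,\infty)$, and $\ell'$ is non-decreasing on $[d^*,\infty)$.
\end{lem}

\begin{proof}
Define $\psi_n$ by \eqref{psi} with the same $\gamma$, no Gaussian term, and the tail
\[
\ub_n(z):=n\int_{1/n}^{2/n}\ub(z+u)\,\dd u+\frac{\sigma^2}{2}n^2\e^{-nz}.
\]
This tail is log-convex and $C^1$ on $[0,\infty)$. Its first term is at most $\ub$ and converges to $\ub$. Its second term contributes $\sigma^2\theta^2/2+o(1)$ to $\psi_n(\theta)$. Hence $\psi_n\to\psi$. In particular, $\psi_n$ takes positive values for large $n$, so it is the exponent of a Cram\'er--Lundberg process.

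By the continuity theorem for Laplace transforms, the corresponding scale functions converge to $W$ on $(0,\infty)$. By \eqref{exit}, the measures $M_{c,d}$ converge weakly. By \eqref{harm} with $x=c$, the corresponding functions $\ell_n$ converge to $\ell$ on $[c,\infty)$. Each $\ell_n$ is concave-convex by Lemma \ref{lem:CL}. Along a subsequence the turning points converge in $[c,\infty]$, so $\ell$ is concave-convex too. As $\ell$ is $C^1$ on $[c,\infty)$ and grows exponentially, the lemma follows.
\end{proof}

We can now verify optimality. The functions $\Lambda_z$ below recast the comparison in \citet[Theorem 2]{Loe08} so that no second derivative of $\ell$ is needed.

\begin{thm}\label{thm:pos}
Suppose that $\gb$ is convex. Then, for every $X$ with a log-convex tail, the barrier strategy at $d^*$ is optimal.
\end{thm}

\begin{proof}
Define $V:=V_{d^*}$ on all of $\mathbb R$ by \eqref{Vd}. Then $V$ is non-negative and right-continuous, $V=V(c)g$ on $(-\infty,0)$, and $V'\ge1$ on $[c,\infty)$. For $z\ge d^*$ put
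\[
\Lambda_z:=\frac{\ell}{\ell'(z)}+C_z,\qquad C_z:=V(z)-\frac{\ell(z)}{\ell'(z)} .
\]
On $[d^*,\infty)$, the difference $\Lambda_z-V$ is convex and vanishes at $z$ together with its derivative, so it is non-negative. On $(-\infty,d^*]$, it equals $C_z-(1/\ell'(d^*)-1/\ell'(z))\ell$, which by \eqref{mono} is smallest at $d^*$. Hence $V\le\Lambda_z$ on $\mathbb R$ and $C_z\ge0$. Moreover $V(x)=\Lambda_{x\vee d^*}(x)$. The martingale property of $\ell$ now gives
\begin{equation}\label{super}
\E_x\big[\e^{-q\zeta}V(X(\zeta))\big]\le V(x)
\end{equation}
for all $x\ge0$ and all bounded stopping times $\zeta\le\tau_0^-$.

Let $V^\delta(x)$ be the average of $V(x+u)$ against a smooth probability density supported in $0<u<\delta$. Then $V^\delta$ is smooth and $(V^\delta)'\ge1$ on $[c,\infty)$. It satisfies \eqref{super}, because $X+u$ passes below $0$ no earlier than $X$. Let $\mathcal A$ be the generator of $X$. Dynkin's formula on small intervals shows that $(\mathcal A-q)V^\delta\le0$ on $(0,\infty)$, and by continuity also at $0$.

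Let $D$ be admissible. By It\^o's formula, $\e^{-qt}V^\delta(U(t+))+\int_{[0,t]}\e^{-qu}\dd D(u)$, stopped at $\T_1$, is a non-negative local supermartingale whose initial value is at most $V^\delta(x)$. Applying Fatou's lemma in time and then as $\delta\downarrow0$, we get
\begin{equation}\label{one}
\E_x\Big[\int_{[0,\T_1)}\e^{-qt}\dd D(t)+\e^{-q\T_1}V(U(\T_1))\mathbf 1_{\{\T_1<\infty\}}\Big]\le V(x).
\end{equation}
Here $V(U(\T_1))=V(c)g(U(\T_1))$ almost surely. Indeed, if $X$ has unbounded variation, then $\ell(0)=g(0)$. If it has bounded variation, then $U(\T_1)<0$, since $X$ cannot enter $(-\infty,0)$ immediately from $0$ and no dividends are paid near $0$.

Inequality \eqref{one} holds in the same way for each solvent period, conditionally on $\mathcal F_{\T_{2n}}$. Multiply it by $\Pi_n\e^{-q\T_{2n}}$, take expectations and sum over $n$. By \eqref{cycle} the sum telescopes, and $V_D(x)\le V(x)$. Proposition \ref{prop:bar} shows that the barrier at $d^*$ attains this bound.
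\end{proof}

\begin{rem}\label{rem:suff}
If $g$ is convex on all of $(-\infty,c]$, then $\gb$ is convex, because $g'(0-)\le(g(c)-g(0))/c\le s$. If $a=-\infty$ and $G$ is exponential with rate $\lambda$, then $g(y)=\exp(\wt\Phi_{q+\lambda}(y-c))$. So Theorem \ref{thm:pos} contains Theorem 3.2 of \cite{WYZ24}, without the side condition that $\psi(\wt\Phi_{q+\lambda})\ge q$ or $W(0)=0$.
\end{rem}

\section{Arbitrarily Many Bands in the Non-convex Case}\label{sec:4}

We first record what optimality requires of a band strategy. Up to a constant factor, the function $Y$ below is the one by which \cite{AM05} locate barriers in the classical problem.

\begin{lem}\label{lem:nec}
Let $X$ be a Cram\'er--Lundberg process with premium rate $p$, claim rate $\lambda_0$ and absolutely continuous claims. Suppose that a band strategy is optimal. Let $V$ be its expected PV, extended by $V:=V(c)g$ on $(-\infty,0)$. Define $Y$ on $[0,\infty)$ by
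\begin{equation}\label{Y}
p(1+Y(x)):=(q+\lambda_0)V(x)-\int_0^\infty V(x-z)\,\upsilon(\dd z).
\end{equation}
Then $0\le V\le V(c)$ on $(-\infty,c]$, $V$ is locally Lipschitz on $[0,\infty)$, and $Y$ is continuous. Moreover,
\begin{equation}\label{nec}
V'=1+Y\mathbf 1_{[0,\infty)\setminus\mathcal P}\ \text{ a.e.\ on }[0,\infty),\qquad Y\ge0\ \text{ on }[c,\infty),\qquad Y(d_j)=0\ \text{ for all }j.
\end{equation}
\end{lem}

\begin{proof}
The bound $V\le V(c)$ holds because nothing is paid before the surplus reaches $c$. The convolution $V*\upsilon$ is continuous because $\upsilon$ has a density. Consider paying nothing until time $t$ or the first claim, whichever comes first, and following the band strategy afterwards. Optimality gives
\begin{equation}\label{wait}
V(x)\ge\e^{-(q+\lambda_0)t}V(x+pt)+\int_0^t\e^{-(q+\lambda_0)u}(V*\upsilon)(x+pu)\,\dd u,
\end{equation}
with equality if $l_j\le x\le x+pt\le d_j$. Paying a lump sum first gives $V(x+pt)\ge V(x)+pt$ for $x\ge c$.

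The equality makes $V$ Lipschitz on $[0,d_1]$, and the two inequalities make it locally Lipschitz on $[c,\infty)$. Letting $t\downarrow0$ gives $V'=1+Y$ on each $(l_j,d_j)$, and $1\le V'\le1+Y$ a.e.\ on $[c,\infty)$. Clearly $V'=1$ on $\mathcal P$. Finally, conditioning on the first claim gives $(q+\lambda_0)V(d_j)=p+(V*\upsilon)(d_j)$, that is, $Y(d_j)=0$.
\end{proof}

For $R>0$ and $y\le0$, put
\[
g_R(y):=\int_0^\infty R\e^{-Rz}g(y-z)\,\dd z,\qquad s_R:=\frac{1-g_R(0)}{c+1/R}.
\]
By \eqref{gprop}, $0<s_R<1/c$ and $s_R\to s$ as $R\to\infty$. The value functions in our examples will be close to
\[
V^\circ(x):=\begin{cases}g(x)/s_R,&x<0,\\ 1/s_R+x-c,&x\ge0.\end{cases}
\]

Fix $R,\alpha>0$ and $\kappa\in\mathbb R$. For small $\ve>0$, let $X_\ve$ be a Cram\'er--Lundberg process with premium rate $p$ and L\'evy tail $pk_\ve$, where $k_\ve$ is Lipschitz and
\begin{equation}\label{family}
p=\frac{Rq}{\ve\alpha},\qquad k_\ve(0)=R-\ve\kappa-\frac qp,\qquad k_\ve'+Rk_\ve=\ve\chi_\ve\quad\text{a.e.}
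\end{equation}
We assume that $0\le\chi_\ve(z)\le C\e^{-\omega z}$ for some constants $C,\omega>0$, and that $\chi_\ve\to\chi$ uniformly as $\ve\downarrow0$. Integrating \eqref{family} gives
\[
R\Big(1-\int_0^\infty k_\ve\Big)=\ve\Big(\kappa+\frac\alpha R-\int_0^\infty\chi_\ve\Big).
\]
So $X_\ve$ has positive safety loading for small $\ve$ provided that
\begin{equation}\label{load}
\kappa\ge\int_0^\infty\chi(z)\,\dd z .
\end{equation}
The next lemma bounds the number of bands from below in terms of
\begin{equation}\label{F}
F(x):=\alpha V^\circ(x)-\kappa+\int_{(-\infty,x]}\chi(x-y)\,V^\circ(\dd y).
\end{equation}

\begin{lem}\label{lem:transfer}
Suppose that $F=P'+\eta$ a.e.\ on $(c,\infty)$, where $\eta>0$ and $P$ is a non-negative, locally Lipschitz function on $[c,\infty)$ that vanishes at points $c\le u_0<\dots<u_N$. Suppose also that
\begin{equation}\label{hump}
\eta(u_i-c)<R\int_{u_{i-1}}^{u_i}\e^{-R(u_i-x)}P(x)\,\dd x,\qquad i=1,\dots,N.
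\end{equation}
Then, for all small $\ve$, no band strategy with at most $N$ bands is optimal for $X_\ve$.
\end{lem}

\begin{proof}
Suppose that a band strategy with $n$ bands is optimal for $X_\ve$, and take $V$ and $Y$ from Lemma \ref{lem:nec}. Constants below do not depend on $\ve$ or on the strategy, and error terms are uniform in the strategy. By Fubini's theorem,
\[
1+Y(x)=\frac qpV(x)+\int_{(-\infty,x]}k_\ve(x-y)\,V(\dd y).
\]
So $Y$ is locally Lipschitz. Differentiating, and using \eqref{family} and \eqref{nec}, we find that a.e.\ on $[0,\infty)$
\begin{equation}\label{ode}
Y'=-RY\mathbf 1_{\mathcal P}+\ve F_\ve,\qquad
F_\ve(x):=\alpha V(x)-\kappa V'(x)+\int_{(-\infty,x]}\chi_\ve(x-y)\,V(\dd y).
\end{equation}

\emph{Step 1: the barriers stay bounded.} By \eqref{Y}, $|V'|=|1+Y|\le CV(c)$ on $(0,c)$. Hence the total variation of $V$ on $(-\infty,c]$ is at most $CV(c)$. Since $1\le V'\le 1+Y$ on $(c,\infty)$, for a.e.\ $x>c$ we have
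\[
F_\ve(x)\ge\big(\alpha-C\e^{-\omega(x-c)}\big)V(x)-|\kappa|(1+Y(x)).
\]
Suppose that $d_n>c$ and that the right side is positive at $d_n$. Then \eqref{ode} makes $\e^{Rx}Y(x)$ strictly increasing just to the left of $d_n$. This contradicts $Y\ge0=Y(d_n)$. Hence either $d_n=c$ or $(\alpha-C\e^{-\omega(d_n-c)})V(d_n)\le|\kappa|$. As $V(d_n)\ge d_n-c$, we get $d_n\le L$ for a constant $L$. We take $L>u_N$.

\emph{Step 2: $F_\ve$ converges to $F$.} Put $K:=\max_{[0,L]}|Y|$, so that $|V'-1|\le K$ on $[0,L]$. By \eqref{family}, $-k_\ve'(z)\to R^2\e^{-Rz}$ in $L^1$. Thus \eqref{Y} at $x=0$ reads
\[
1+Y(0)=(R-\ve\kappa)V(0)-\big(Rg_R(0)+o(1)\big)V(c).
\]
Substituting $V(0)=V(c)-c+O(K)$ gives
\[
V(c)=1/s_R+O(K)+o(1).
\]
Consequently $|F_\ve|\le C(1+K)$ on $[0,L]$. Integrate \eqref{ode} in both directions from $Y(d_1)=0$. The term $-RY\mathbf 1_{\mathcal P}$ is absent to the left of $d_1$ and reduces $|Y|$ to the right of $d_1$. So $K\le\ve LC(1+K)$, and $K=O(\ve)$. It follows that $V'\to1$ in $L^\infty(0,L)$ and that $V(\dd y)\to V^\circ(\dd y)$ in total variation on $(-\infty,L]$. Therefore $F_\ve\to F$ in $L^\infty(0,L)$.

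\emph{Step 3: counting the barriers.} On $[c,L]$ put
\[
P_\ve(x):=P(c)+\int_c^xF_\ve(y)\,\dd y,\qquad Q:=P_\ve-Y/\ve .
\]
By Step 2, $P_\ve(x)\to P(x)+\eta(x-c)$ uniformly. By \eqref{nec} and \eqref{ode},
\[
Q\le P_\ve,\qquad Q(d_j)=P_\ve(d_j),\qquad Q'=R(P_\ve-Q)\mathbf 1_{\mathcal P}.
\]
So $Q$ is non-decreasing, and it is constant on each $[l_j\vee c,d_j]$. In particular $Q\ge P_\ve(d_1)\ge-o(1)$. Fix $\delta>0$ so small that \eqref{hump} remains true with $u_{i-1}+\delta$ as the lower limit of integration. For small $\ve$ we have two facts.

(a) \emph{If $u_i\in[l_j,d_j]$, then $d_j<u_i+\delta$.} Indeed,
\[
\eta(u_i-c)+o(1)=P_\ve(u_i)\ge Q(u_i)=P_\ve(d_j)\ge\eta(d_j-c)-o(1).
\]

(b) \emph{The interval $(u_{i-1}+\delta,u_i)$ is not contained in $\mathcal P$.} Otherwise, solving the equation for $Q$ on this interval would give
\[
\eta(u_i-c)+o(1)\ge Q(u_i)\ge R\int_{u_{i-1}+\delta}^{u_i}\e^{-R(u_i-x)}P(x)\,\dd x-o(1),
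\]
contrary to the choice of $\delta$.

Since $l_1=0$, fact (a) gives $d_1<u_0+\delta$. For each $i\ge1$, fact (b) shows that some $[l_j,d_j]$ meets $(u_{i-1}+\delta,u_i)$. Either $d_j<u_i$ or (a) applies, so $d_j\in(u_{i-1}+\delta,u_i+\delta)$. We have found $N+1$ distinct barriers, and $n\ge N+1$.
\end{proof}

It remains to produce a function $P$ with many separated zeros. The building block is
\[
\Theta(y):=\begin{cases}(g_R(y)-g_R(0))/s_R-y,&y\le0,\\0,&y\ge0.\end{cases}
\]
It is Lipschitz, and $\Theta(y)/|y|\to1$ as $y\to-\infty$. In the rest of this section, primes on $\Theta$ and on functions built from it denote left derivatives. Thus
\begin{equation}\label{Thp}
\Theta'(y)=R\big(g(y-)-g_R(y)\big)/s_R-1,\qquad y\le0.
\end{equation}
We have $\int_0^\infty R\e^{-Rz}V^\circ(y-z)\dd z=\Theta(y)+y+g_R(0)/s_R$ for all $y$. For $y\le0$ this is the definition. For $y\ge0$ both sides solve $w'=R(V^\circ-w)$, by the choice of $s_R$. Differentiation gives
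\begin{equation}\label{echo}
\int_{(-\infty,y)}R\e^{-R(y-u)}\,V^\circ(\dd u)=1+\Theta'(y)\qquad\text{for a.e. }y\in\mathbb R.
\end{equation}

\begin{lem}\label{lem:R}
If $\gb$ is not convex, there is $R>0$ such that $\Theta$ is not convex and $\Theta'(0)\ne0$.
\end{lem}

\begin{proof}
As $R\to\infty$, we have $s_R(\Theta(y)+y)+g_R(0)\to\gb(y-)$ for every $y$. If $\Theta$ were convex along a sequence $R\to\infty$, the limit would be convex. It would then be continuous and equal to $\gb$. So $\Theta$ is non-convex for all large $R$.

By \eqref{Thp}, $\Theta'(0)=0$ means that $(1+Rc)(g(0)-g_R(0))=1-g_R(0)$. Both sides are analytic in $R>0$. As $R\downarrow0$ they tend to $g(0)$ and $1$, which differ. Hence equality holds only at isolated values of $R$.
\end{proof}

Fix such an $R$. Let $\mathcal C$ be the set of functions
\begin{equation}\label{cone}
P(x)=\frac\alpha2x^2+\beta x+\beta_0+\sum_{j=1}^Jt_j\Theta(x-z_j),
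\end{equation}
with $\alpha>0$, $t_j\ge0$, $\beta,\beta_0,z_j\in\mathbb R$ and $J$ finite. Adding a multiple of $\Theta(\cdot-z)$ changes nothing on $[z,\infty)$. This allows us to create zeros one at a time, from right to left.

\begin{lem}\label{lem:design}
Let $R$ be as in Lemma \ref{lem:R}. For every $N$ there are a non-negative $P\in\mathcal C$ and zeros $u_0<\dots<u_N$ of $P$ such that $P$ does not vanish identically on any $[u_{i-1},u_i]$.
\end{lem}

\begin{proof}
(i) \emph{The case where $\Theta$ takes a negative value.} Start with $P(x)=x^2$. Given a non-negative $P\in\mathcal C$, choose $z$ to the left of all its zeros. The function $-\Theta(x-z)/P(x)$ is continuous on $(-\infty,z]$, tends to $0$ at $-\infty$, and is positive somewhere. Let $1/t$ be its maximum. Then $P+t\Theta(\cdot-z)$ is non-negative, agrees with $P$ on $[z,\infty)$, is positive at $z$, and has a zero to the left of $z$. Repeat this step $N$ times.

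(ii) \emph{The case $\Theta\ge0$.} Now $\Theta'(0)<0$. By \eqref{Thp}, $\Theta'$ is left-continuous and jumps only upwards, so it is lower semicontinuous. Since $\Theta$ is not convex, there are $y_1<y_2$ and $\alpha>0$ such that $b(y):=\Theta'(y)+\alpha y$ satisfies $b(y_1)>b(y_2)$. Let $w_0>y_1$ be the smallest minimizer of $b$ on $[y_1,\infty)$, and put $P_0(x):=\int_{w_0}^x(b(y)-b(w_0))\dd y$. Then $P_0\in\mathcal C$ and
\[
P_0<0\ \text{ on }[y_1,w_0),\qquad P_0\ge0\ \text{ on }[w_0,\infty),\qquad \lim_{x\uparrow w_0}P_0'(x)=P_0'(w_0)=0 .
\]
For a parameter $\xi>0$ and $i=0,\dots,N-1$, define recursively
\[
t_i:=\xi+\frac{|P_i'(w_i)|}{|\Theta'(0)|},\qquad P_{i+1}:=P_i+t_i\Theta(\cdot-w_i),
\]
and let $w_{i+1}$ be the largest zero of $P_{i+1}$ below $w_i$. The choice of $t_i$ gives $P_{i+1}'(w_i)<0$. So $P_{i+1}$ is positive just to the left of $w_i$.

We claim that each $w_i$ exists for small $\xi$, and that $w_i\to w_0$ and $t_0,\dots,t_{i-1}\to0$ as $\xi\downarrow0$. This is trivial for $i=0$. If it holds for $i$, then $P_i'(w_i)=P_0'(w_i)+O(t_0+\dots+t_{i-1})\to0$. Hence $t_i\to0$ and $P_{i+1}\to P_0$ pointwise. For each fixed $x\in[y_1,w_0)$, we therefore have $x<w_i$ and $P_{i+1}(x)<0$ once $\xi$ is small. So $w_{i+1}$ exists and lies in $(x,w_i)$, which proves the claim.

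Fix a small $\xi$. Then $P_N$ is non-negative on $[w_N,\infty)$, vanishes at $w_N<\dots<w_0$, and is positive between these points. We still have to correct it on $(-\infty,w_N)$. There $P_N(x)\ge-C|x-w_N|$, because $P_N$ is a convex function plus a Lipschitz function.

Choose $\delta>0$ with $\Theta>0$ on $(-2\delta,0)$, and put $\Xi(y):=\sum_{j=0}^{J'}\Theta(y+j\delta)$. This function vanishes on $[0,\infty)$, and for large $J'$ it is positive on $(-\infty,0)$. Since $\Theta'(0)<0$ and $\Theta(y)/|y|\to1$ at $-\infty$, we have $\inf_{y<0}\Xi(y)/|y|>0$. Thus $P:=P_N+t\,\Xi(\cdot-w_N)$ has the required properties for large $t$.
\end{proof}

We now combine these lemmas to obtain the main result.

\begin{thm}\label{thm:neg}
Suppose that $\gb$ is not convex. Then for every $N\ge1$ there is a Cram\'er--Lundberg process $X$, with positive safety loading and a log-convex tail, for which no band strategy with at most $N$ bands is optimal. The hazard rate of its claims can be taken to be a non-increasing step function.
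\end{thm}

\begin{proof}
Take $R$ from Lemma \ref{lem:R} and $P$, written as in \eqref{cone}, from Lemma \ref{lem:design}. Translating $P$ to the right by $w$ replaces $\beta$ with $\beta-\alpha w$. So we may assume that $u_0\ge c$, that all $z_j>0$, and that $\beta\le-1$. Choose $\eta\in(0,1)$ satisfying \eqref{hump}, and put
\[
\kappa:=\sum_jt_j+\alpha(1/s_R-c)-\beta-\eta,\qquad \phi(z):=\sum_jt_j\e^{Rz_j}(z-z_j)^+ .
\]
With $p$ and $k_\ve(0)$ as in \eqref{family}, let
\[
k_\ve(z):=k_\ve(0)\exp\big(-Rz+\ve\phi(z)\big).
\]
For small $\ve$, the hazard rate $R-\ve\phi'$ is a non-increasing step function bounded below by $R/2$. Hence $pk_\ve$ is a log-convex tail. It satisfies \eqref{family} with $\chi_\ve=\phi'k_\ve$. These functions are bounded by $C\e^{-Rz/2}$ and converge uniformly to
\[
\chi(z)=\sum_jt_jR\e^{-R(z-z_j)}\mathbf 1_{\{z>z_j\}} .
\]
Since $\int\chi=\sum_jt_j<\kappa$, condition \eqref{load} holds. By \eqref{F} and \eqref{echo}, for a.e.\ $x>c$,
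\[
F(x)=\alpha(1/s_R+x-c)-\kappa+\sum_jt_j\big(1+\Theta'(x-z_j)\big)=P'(x)+\eta .
\]
Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\begin{rem}
In these examples $\psi(\theta)\to\infty$ as $\ve\downarrow0$, for each $\theta>0$. So imposing the side condition $\psi(\wt\Phi_{q+\lambda})\ge q$ of \cite{WYZ24} would not exclude them. The construction is perturbative: the claims are nearly exponential, and the premium and claim rates are of order $1/\ve$. It bounds the number of bands from below, but it does not estimate the loss from using too few.
\end{rem}

\section{Grace Periods and Reorganization Dynamics}\label{sec:5}

By Theorems \ref{thm:pos} and \ref{thm:neg}, a barrier is optimal for every $X$ with a log-convex tail if and only if $\gb$ is convex. We now express this condition in terms of $G$ and $\wt X$. When $a=-\infty$, we write $g(y)=h(c-y)$ with $h(z):=\E_0[f(\wt\tau_z^+)]$.

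\begin{thm}\label{thm:grace}
Let $a=-\infty$, and fix $q,c>0$ and the law of $G$. If $f(t)=\e^{-qt}\mathbb P(G>t)$ is convex on $[0,\infty)$, then $\gb$ is convex for every $\wt X$. Otherwise, $\gb$ is non-convex for some Brownian motion $\wt X$ with positive drift.
\end{thm}

\begin{proof}
Let $f$ be convex. Since it is also non-increasing,
\[
f(t)+f(t+u+u')\ge f(t+u)+f(t+u'),\qquad t,u,u'\in[0,\infty].
\]
Take $t,u,u'$ independent, with $t$ distributed as $\wt\tau_z^+$ and $u,u'$ as $\wt\tau_\delta^+$. The first passage times form a possibly killed subordinator, so $h(z)+h(z+2\delta)\ge2h(z+\delta)$. A monotone midpoint convex function is convex, and Remark \ref{rem:suff} applies.

Conversely, suppose that $\gb$ is convex for every Brownian motion with drift $\mu>0$ and volatility $\wt\sigma>0$. Then $h$ is convex on $[c,\infty)$. Let $0<t_1<t_2<t_3$ be continuity points of $f$, and take $\mu=c/t_1$. As $\wt\sigma\downarrow0$, we have $h(\mu t_i)\to f(t_i)$. So $f$ satisfies the convexity inequality at $t_1,t_2,t_3$. By right-continuity, $f$ is convex on $[0,\infty)$.
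\end{proof}

\begin{rem}
The function $f$ is convex if $G$ has a non-increasing density on $(0,\infty)$. Examples are mixtures of exponential laws and the uniform law on $[0,r]$. It is never convex for a fixed deadline $G\equiv r\in(0,\infty)$. For the Erlang law $\mathbb P(G>t)=(1+\lambda t)\e^{-\lambda t}$, it is convex exactly when $\lambda\le q$.
\end{rem}

Say that $\wt X$ is of \emph{run-off type} if $\wt X=\wt\sigma\wt B-\wt S$, where $\wt\sigma>0$, $\wt B$ is a standard Brownian motion, and $\wt S$ is an independent subordinator, possibly zero. Such a firm earns no premium during reorganization.

\begin{thm}\label{thm:runoff}
Fix $q>0$. If $\wt X$ is of run-off type, then $\gb$ is convex for all $a$, $c$ and $G$. If $\wt X$ is not of run-off type, then $\gb$ is non-convex
\begin{itemize}
\item[\emph{(i)}] for every $a\in(-\infty,0)$, every $c>0$ and every exponential $G$;
\item[\emph{(ii)}] for $a=-\infty$, some $c>0$ and some fixed deadline $G\equiv r$.
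\end{itemize}
\end{thm}

\begin{proof}
Let $\wt X$ be of run-off type. Start it at $y$, take $0<\delta\le c-y$, and let $\zeta$ be the exit time of $\wt\sigma\wt B$ from $(-\delta,\delta)$. Then $\zeta\le\wt\tau_c^+$. The strong Markov property and the monotonicity of $f$ and $g$ give
\[
g(y)\le\E_y\big[g(\wt X(\zeta))\big]\le\tfrac12g(y-\delta)+\tfrac12g(y+\delta).
\]
So $g$ is convex on $(-\infty,c]$, and Remark \ref{rem:suff} applies.

For (i) and (ii), we show that convexity would make $\wt\psi(\theta)-\wt\sigma^2\theta^2/2$ bounded above as $\theta\to\infty$. The non-Gaussian part of $\wt X$ then has non-increasing paths, so $\wt X$ is of run-off type. Recall that $\wt\psi(\theta)/\theta^2\to\wt\sigma^2/2$.

(i) If $G$ has rate $\lambda$, then \eqref{exit} gives $g(y)=\wt W(y-a)/\wt W(c-a)$ with $\wt W:=\wt W_{q+\lambda}$. Suppose that $\gb$ is convex. Then $\wt W$ is convex on $(-\infty,-a]$. Hence $\wt W(0)=0$, the slope $w:=\wt W'(0+)$ is finite, and $\wt W(x)\ge wx$ on $[0,-a]$. The initial value theorem gives $\theta^2/(\wt\psi(\theta)-q-\lambda)\to w$, so $\wt\sigma>0$ and $w=2/\wt\sigma^2$. For large $\theta$,
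\[
\frac1{\wt\psi(\theta)-q-\lambda}\ge w\int_0^{-a}x\e^{-\theta x}\dd x=\frac{2}{\wt\sigma^2\theta^2}\big(1-(1-a\theta)\e^{a\theta}\big).
\]
Therefore $\wt\psi(\theta)\le\wt\sigma^2\theta^2/2+q+\lambda+o(1)$.

(ii) Suppose that $\gb$ is convex for all $c>0$ and all fixed deadlines. Evaluating it at $-c,0,c$ gives $1-2h(c)+h(2c)\ge0$. This inequality is preserved when deadlines are mixed, so it holds for $\mathbb P(G>t)=(1+\lambda t)\e^{-\lambda t}$. For this law, with $\varphi(\lambda):=\wt\Phi_{q+\lambda}$,
\[
h(z)=\big(1+\lambda\varphi'(\lambda)z\big)\e^{-\varphi(\lambda)z}.
\]
Letting $c\downarrow0$ gives $0\le h''(0)=\varphi^2-2\lambda\varphi\varphi'$. Thus $\varphi(\lambda)^2/\lambda$ is non-increasing. Equivalently, $(\wt\psi(\theta)-q)/\theta^2$ is non-decreasing for $\theta>\wt\Phi_q$. It is then at most its limit $\wt\sigma^2/2$.
\end{proof}

\begin{rem}
Part (i) concerns the three-barrier model left open by \cite{WYZ24}. It applies, for instance, whenever $\wt X$ has a positive mean or no Gaussian part. For such $\wt X$, any finite liquidation barrier, however low, removes every bound on the number of bands over the log-convex class.
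\end{rem}

\section{An Illustrative Example}\label{sec:6}

The claim densities in Theorem \ref{thm:neg} are discontinuous. One might hope that the stronger assumption of \cite{Loe08}, a completely monotone density, restores barrier optimality. In general it does not.

\begin{proposition}\label{prop:hyper}
Suppose that $s_\rho>s_R$ for some $0<\rho<R$. Then there is a Cram\'er--Lundberg process with positive safety loading, whose claim law is a mixture of the exponential laws with rates $\rho$ and $R$, for which no barrier strategy is optimal.
\end{proposition}

\begin{proof}
Take $\chi_\ve(z)=\chi(z)=\e^{-\rho z}$ in \eqref{family}. Then
\[
k_\ve(z)=\Big(k_\ve(0)-\frac{\ve}{R-\rho}\Big)\e^{-Rz}+\frac{\ve}{R-\rho}\e^{-\rho z},
\]
and both weights are positive for small $\ve$. Integration by parts in \eqref{F} gives, for $x\ge0$,
\[
F(x)=\alpha V^\circ(x)-\kappa+\frac1\rho+\Gamma\e^{-\rho x},\qquad
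\Gamma:=\Big(c+\frac1\rho\Big)\Big(\frac{s_\rho}{s_R}-1\Big)>0 .
\]
Put $\alpha:=2\rho\Gamma\int_c^{c+1}(y-c)\e^{-\rho y}\dd y$ and $P(x):=\int_x^{c+1}(y-x)(\alpha-\rho\Gamma\e^{-\rho y})\dd y$. Then $P'=F-F(c+1)$ and $P(c)=P(c+1)=P'(c+1)=0$. The function $P''$ is strictly increasing, so it changes sign exactly once, inside $(c,c+1)$. Hence $P>0$ on $(c,\infty)\setminus\{c+1\}$.

Take $N=1$, $u_0=c$ and $u_1=c+1$. Choose $\eta\in(0,\alpha V^\circ(c+1))$ satisfying \eqref{hump}, and define $\kappa$ by $F(c+1)=\eta$. Then $\kappa>1/\rho$, so \eqref{load} holds, and Lemma \ref{lem:transfer} applies.
\end{proof}

Now let $a=-\infty$ and $G\equiv r$. Let $\wt X$ be any Cram\'er--Lundberg process, with premium rate $\wt p$ and claim rate $\wt\lambda$. Put $A:=\wt pr-c$. A deficit of $A$ or more cannot be recovered before the deadline.

\begin{itemize}
\item If $A\le0$, then $g=0$ on $(-\infty,0]$. Reorganization never succeeds, and Theorem \ref{thm:pos} applies.

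\item If $A>0$, then $g(y)=0$ for $y\le-A$. Claim-free paths give $g(y)\ge\exp(-(q+\wt\lambda)(c-y)/\wt p)$ for $y>-A$. So $g$ jumps at $-A$, and Theorem \ref{thm:neg} applies.

\item If $A>0$ and moreover
\begin{equation}\label{tight}
\e A\big(\e^{(q+\wt\lambda)c/\wt p}-1\big)<c,
\end{equation}
then Proposition \ref{prop:hyper} applies with $\rho=1/A$. Indeed, $g(0)-g_\rho(0)\ge g(0)/\e$, so \eqref{tight} yields $c\rho(g(0)-g_\rho(0))>1-g(0)$. This is equivalent to $s_\rho>s$, and hence $s_\rho>s_R$ for large $R$.
\end{itemize}

For a four-month deadline $r=1/3$, with $q=0.05$, $\wt\lambda=0.95$, $\wt p=1$ and $c=0.2$, the left side of \eqref{tight} is about $0.08$, so the condition holds.

The financial reading is as follows. A fixed deadline creates a second critical level $-A$, below which the firm is lost for certain. Shareholders then have two reasons to retain capital: to avoid reorganization after ordinary claims, and to keep the deficit recoverable after a large claim. These reasons can be strongest at different surplus levels, and a single barrier cannot then serve both.

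\end{document}
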